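# A Short Proof That a Teacher Learns the Label Distribution of Its Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a teacher network can learn the true label distribution of its own training inputs is a basic question in knowledge distillation. Dong, Liu and Shang answer it with a four-term error bound for empirical risk minimizers whose feature extractor is Lipschitz continuous and robust to transformations. We give a short proof of this theorem in a corrected form, using one derivative and the inequalities of Hoeffding and Markov. A correction is unavoidable, because the bound as printed is false: its first two terms carry a spurious factor, and we give a counterexample for each. Our bound removes that factor, keeps the Lipschitz and robustness terms, and has explicit constants. In the original data model it implies the printed bound under a sample-size condition whose exponent cannot be improved.

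## 1 Introduction

In knowledge distillation, a student network is fitted to the soft predictions of a teacher (Hinton et al., 2015). These predictions help the student to the extent that they approximate the true label distribution (Menon et al., 2021; Dao et al., 2021). However, the teacher is usually queried on its own training inputs, where it may simply have memorized the labels.

Dong et al. (2022) address this difficulty with a model in which every input is assembled from features that recur across the dataset. If a network treats all occurrences of a feature similarly, it has to pool their labels. Their main result, Theorem 3.9, turns this idea into an error bound. Its proof is the only one we know. It uses a Karush–Kuhn–Tucker (KKT) system with one multiplier for each pair of occurrences of a feature, followed by covariance formulas for Poisson multinomial distributions. A final perturbation estimate has an exponent equal to the smallest class probability.

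In this work, we replace that argument with two observations. First, shifting all the logits of one feature by the same vector preserves every constraint, so no multiplier is needed. Second, geometric means preserve multiplicative bounds, so small class probabilities cause no loss.

Our contributions are the following.

- We prove a corrected form of the theorem by a short, self-contained argument (Theorem 3.4, proved in Appendices A.1 and A.2).
- We show that the printed form cannot be proved in general (Propositions 4.3 and 4.4), and we derive it under an explicit condition (Corollary 4.2).

## 2 Preliminaries

Let $\mathcal D=\{(x^{(i)},y^{(i)})\}_{i\in[N]}$ be an i.i.d. sample with labels in $[K]$. Write $p^*(x)$ for the true label distribution of an input $x$.

**Learning objective.** The teacher minimizes the empirical cross-entropy risk
$$-\frac1N\sum_{i=1}^N\log f_{y^{(i)}}(x^{(i)}).\tag{1}$$

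**The printed bound.** Suppose each input has $M$ features from a vocabulary $\mathcal Z$, and $\nu$ bounds the spread of a feature's representation. Let $f^*$ be a minimizer whose extractor has Lipschitz constant $L_X$ and robustness constant $L_\Gamma$. Theorem 3.9 of Dong et al. states that for each training input $x$, with probability at least $1-\delta$,
$$\|f^*(x)-p^*(x)\|\le \tilde O\Big(\sqrt{\tfrac{KM}{N|\mathcal Z|\delta}}\Big)+\tilde O\Big(\tfrac{M}{|\mathcal Z|}\Big)+\tilde O\Big(\tfrac{L_X\nu}{\sqrt\delta}\Big)+\tilde O(L_\Gamma).\tag{2}$$
There $\tilde O(\eta)$ stands for terms polynomial in $\eta$. We read it generously, as any quantity bounded by $C\eta^\alpha$ for small $\eta$, where $C,\alpha>0$ do not depend on $N$ or $|\mathcal Z|$. If $C$ could depend on $|\mathcal Z|$, the second term would make (2) trivial.

**Our questions.**

(i) *Is there a direct argument from the two regularity conditions to an error bound?*

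(ii) *When does the bound take the form (2)?*

Sections 3 and 4 answer these in turn.

## 3 Learning the True Label Distribution of Training Data

### 3.1 Notations and Problem Setup

**Notation.** We write $\sigma$ for the softmax function, and $\|\cdot\|$ for a fixed $p$-norm or its operator norm. Products and powers of vectors are taken coordinatewise.

**Data distribution.** The model is that of Dong et al.

**Definition 3.1 (Mixed-feature distribution).** Each name $z$ in the finite vocabulary $\mathcal Z$ has a label distribution $q_z$. It also has a distribution of representations $u$, with mean $\mu_z$ and $\mathbb E\|u-\mu_z\|^2\le\nu^2$. An example is generated as follows.

1. Draw names $(z_1,\dots,z_M)$ from a distribution on $\mathcal Z^M$.
2. Given the names, draw each $u_m$ from the representation distribution of $z_m$.
3. Draw transformations $\gamma_m$ from a set $\mathcal T$. The input $x$ consists of the patches $x_m=\gamma_m(u_m)$.
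4. Draw $y$ from $p^*(x)=c(x)^{-1}\prod_m q_{z_m}^{1/M}$, where $c(x)>0$ is the normalizing constant.

Dong et al. sample names independently in their definition and dependently in their appendix. Step 1 covers both. They omit $c(x)$, which amounts to assuming $c(x)=1$ for all inputs. We call this the *exact* model, and our theorem does not require it. Their $\nu$ is introduced as a variance but enters (2) as a standard deviation, so we define it as the latter.

Three parameters describe the distribution.

- Each name occurs in an input with probability at least $\rho>0$.
- Each name occurs in an input at most $r$ times.
- Any two possible inputs that share a name satisfy $\|p^*(x)-p^*(x')\|_\infty\le\Delta$.

The original proof treats the names of an input as distinct and uniformly distributed. This corresponds to $r=1$ and $\rho=M/|\mathcal Z|$.

**Network architecture.** An extractor $f_E$ maps each patch to $\mathbb R^d$, and a matrix $w\in\mathbb R^{K\times d}$ turns the result into logits. The modified softmax layer of Dong et al. is the geometric mean of the patchwise softmax outputs:
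$$f(x)=\prod_{m=1}^M\sigma\big(wf_E(x_m)\big)^{1/M}.\tag{3}$$

The original proof optimizes the predictions for different names as free variables. We make this freedom explicit: the extractor is arbitrary, $d\ge K$, and a patch determines its name. The last condition means that the representations of $z$ and their transforms lie in a set $\mathcal X_z$, and these sets are disjoint. Some such convention is needed, since otherwise the architecture could force $f_E\equiv0$.

### 3.2 A Hypothetical Case: Invariant Feature Extractor

We first describe the idea when the extractor is constant on each $\mathcal X_z$. By (3), the risk is a sum over patches, each carrying the label of its input. A minimizer therefore predicts, for each name, the label frequencies among the patches with that name.

For each name in $x$, these frequencies differ from $p^*(x)$ by at most $\Delta$ plus sampling noise. A geometric mean lies between its smallest and largest entries, so the same holds for $f^*(x)$. This is the case $L_X=L_\Gamma=0$ of Theorem 3.4, and it needs no separate proof.

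### 3.3 Realistic Case

Index the $NM$ training patches by $a$, and let $u_a$ be patch $x_a$ before transformation. Let $S_z$ be the set of indices with name $z$. Fix constants $B>0$ and $L_X,L_\Gamma\ge0$.

**Definition 3.2 (Regular network).** A network is *regular* if $\|w\|\le B$ and, for all $z$, all $a,b\in S_z$ and all $\gamma\in\mathcal T$,
$$\|f_E(u_a)-f_E(u_b)\|\le L_X\|u_a-u_b\|,\qquad \|f_E(\gamma(u_a))-f_E(u_a)\|\le L_\Gamma .$$
A *minimizer* is a regular network with the least risk (1) among regular networks.

This includes any unconstrained minimizer that happens to be regular. The constant $B$ is hidden in (2), but it must enter the bound: shrinking $f_E$ and enlarging $w$ makes $L_X$ and $L_\Gamma$ arbitrarily small without changing $f$.

Fix a class $k$. For $a\in S_z$, let $P_a=\sigma(wf_E(x_a))_k$, and let $Y_a\in\{0,1\}$ indicate whether the input containing $a$ has label $k$. Put
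$$\varepsilon_a=2B\big(L_\Gamma+L_X\|u_a-\mu_z\|\big),\qquad \tau_a=\min(1,\varepsilon_a),$$
and write $\langle\cdot\rangle_z$ for the average over $S_z$.

**Lemma 3.3 (Predictions of patches).** For every minimizer, every class and every $a\in S_z$,
$$e^{-\varepsilon_a}\langle Y-\tau\rangle_z\le P_a\le e^{\varepsilon_a}\langle Y+\tau\rangle_z .\tag{4}$$

The reason is that the predictions for one name have the same average as its labels, and regularity keeps them close to one another. The outer terms of (4) do not involve the trained network, so Hoeffding's inequality applies directly to the averages in them. Taking a geometric mean then gives the main theorem.

**Theorem 3.4 (Approximation error).** Fix $i\in[N]$ and $\delta\in(0,1)$, and let $x=x^{(i)}$. With probability at least $1-\delta$, every minimizer $f^*$ satisfies
$$\|f^*(x)-p^*(x)\|_\infty\le 2\sqrt{\frac{r\log(4KM/\delta)}{\rho N}}+\Delta+\frac{5BL_X\nu}{\sqrt\delta}+4BL_\Gamma .\tag{5}$$
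The bound in the $p$-norm follows on multiplying the right side by $K^{1/p}$.

## 4 Comparison with the Printed Bound

The last two terms of (5) are those of (2), with linear dependence and explicit constants. We now compare the first two.

**The second term.** The parameter $\Delta$ adds no hypothesis, and the original assumptions control it.

**Proposition 4.1 (Size of $\Delta$).** In the exact model, $\Delta=0$. More generally, suppose $\frac1M\sum_m D_{\rm KL}(q_z\|q_{z_m})\le\kappa$ for every possible input and every name $z$ in it. Then $\Delta\le\sqrt{2\kappa}$.

The appendix of Dong et al. assumes $D_{\rm KL}(q_z\|q_{z'})=\psi(I(z,z'))$, where $I$ is pointwise mutual information and $\psi$ is concave and decreasing. By Jensen's inequality we may then take $\kappa=\psi(\bar I_{\min})$, where $\bar I_{\min}$ is the least value of $\frac1M\sum_m I(z,z_m)$ over such inputs and names.

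**The source of the discrepancy.** Lemmas 3.3–3.5 of Dong et al. sum over the $N_z$ inputs containing $z$ but divide by $N$. A non-printing note in their arXiv source already observes that the divisor should be $N_z$. The slip multiplies the first two terms by $N_z/N\approx M/|\mathcal Z|$. With that factor removed, their terms become
$$\sqrt{\frac{K|\mathcal Z|}{NM\delta}}\qquad\text{and}\qquad\sqrt{2\psi(\bar I_{\min})}.$$
For $r=1$ and $\rho=M/|\mathcal Z|$, the Euclidean form of (5) gives the first, with $4\log(4KM/\delta)$ in place of $1/\delta$. Proposition 4.1 bounds $\Delta$ by the second.

**When the printed bound holds.** Put $R=|\mathcal Z|/M$.

**Corollary 4.2 (Recovery of the printed bound).** Let $R\ge1$ and $\alpha>0$. Let the names be distinct with uniform marginals ($r=1$), or independent and uniform ($r=M$). Suppose that the model is exact, or just that $\Delta\le R^{-\alpha}$. If $N\ge 2rR^{1+2\alpha}\log(4KM/\delta)$, then with probability at least $1-\delta$,
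$$\|f^*(x)-p^*(x)\|_\infty\le 3\Big(\frac{M}{|\mathcal Z|}\Big)^{\alpha}+\frac{5BL_X\nu}{\sqrt\delta}+4BL_\Gamma .$$
In particular (2) holds, even without its first term.

**When it fails.** Neither the condition on $N$ nor the condition on $\Delta$ can be dropped. Both examples below have $K=d=2$, $B=1$ and $L_X=L_\Gamma=0$. Representations are uniform on disjoint unit intervals, and the only transformation is the identity. The minimizers are also unconstrained minimizers for the architecture that stores one trainable vector per name, which the original setup permits.

**Proposition 4.3 (The first term is needed).** Split $\mathcal Z$ into $R$ blocks of $M$ names. Let each input consist of a uniformly random block, and let $q_z=(\frac12,\frac12)$ for all $z$. Suppose $R\to\infty$ and $N\ge R\log^2R$. Then, with probability tending to a limit greater than $0.6$, a minimizer exists and every minimizer satisfies
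$$\|f^*(x)-p^*(x)\|_\infty\ge\tfrac14\sqrt{R/N}.$$

This model is exact, with $r=1$ and $\rho=1/R$, so it attains the first term of (5) up to the logarithm.

To refute (2), take $M=1$, so that names are sampled exactly as in the original definition. Take $N=R\lceil\log^2R\rceil$ and $\delta=\frac12$. The error is then at least of order $1/\log R$, while the right side of (2) is $O(R^{-\alpha})$ for some $\alpha>0$. Hence **(2) is false as printed**. For fixed $K,M,\delta$ in the exact model with uniform names, it holds when $N\ge R^{1+\epsilon}$ for any fixed $\epsilon>0$, and it can fail when $N=R^{1+o(1)}$.

**Proposition 4.4 (The second term is needed).** Let $M=2$ and $\theta\in(0,1)$. Split $\mathcal Z$ into equal halves, with $q_z=(\frac34,\frac14)$ on one and $q_z=(\frac14,\frac34)$ on the other. Draw $z_1$ uniformly. Draw $z_2$ uniformly from the same half with probability $\theta$, and uniformly from the other half otherwise. Then almost surely minimizers exist for all large $N$, and with probability $\theta$,
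$$\|f^*(x)-p^*(x)\|_\infty\longrightarrow(1-\theta)/4\qquad(N\to\infty).$$

Here $\Delta=\frac14$, and the error does not decrease with $|\mathcal Z|$. For $\theta=\frac12$, the names are independent. For $\theta=\frac23$, the pair $(I,D_{\rm KL})$ equals $(\log\frac43,0)$ within a half and $(\log\frac23,\frac12\log3)$ across halves. The assumption of Dong et al. then holds with an affine decreasing $\psi$, so it does not rescue (2).

## 5 Related Work

**Understanding knowledge distillation.** Menon et al. (2021) and Dao et al. (2021) relate the student's risk to the teacher's estimate of the label distribution. The closest work is Dong et al. (2022), whose data model builds on Allen-Zhu and Li (2020). We take from Dong et al. the model, the regularity conditions and the grouping of the risk by feature name. The triangle inequality for two patches in Appendix A.1 and the divergence computation in Appendix A.3 are also theirs. Our contribution is the route through (4), together with the counterexamples.

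**Optimality and calibration.** Equation (6) below is the classical balance property of generalized linear models with canonical link (Nelder and Wedderburn, 1972; see Klinker, 2011). In algorithmic fairness, such groupwise agreement is called multiaccuracy (Hébert-Johnson et al., 2018). Błasiok et al. (2023a,b) derive calibration and multicalibration from the fact that simple modifications of a predictor cannot substantially lower its loss. We use the same principle, with a modification that preserves regularity.

## 6 Conclusion and Future Work

We gave a short proof of an error bound for a regular empirical risk minimizer on its own training inputs. The bound corrects that of Dong et al. and recovers it under conditions that cannot be dropped. In Proposition 4.4, the error persists because (3) makes each patch predict the label on its own. A natural next step is to seek an equally short analysis for networks that combine patches before the softmax.

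## Appendix A. Proof

Sections A.1 and A.2 contain the whole proof of the main theorem. The remaining sections concern the comparison with (2).

### A.1 Lemma 3.3

*Proof.* For $v\in\mathbb R^K$, consider the network with head $B\,[I_K\ \ 0]$ and extractor $B^{-1}(wf_E+v\mathbf 1_{\mathcal X_z},\,0)$. It is regular, because $v$ cancels in every difference in Definition 3.2 and $\|w\|\le B$. Its logits are those of the minimizer, shifted by $v$ on the patches named $z$. Its risk is therefore least at $v=0$.

By (1) and (3), the derivative of this risk in $v_k$ at $v=0$ is $\frac1{NM}\sum_{b\in S_z}(P_b-Y_b)$. Hence
$$\langle P\rangle_z=\langle Y\rangle_z.\tag{6}$$

For $a,b\in S_z$, regularity and the triangle inequality give
$$\|wf_E(x_a)-wf_E(x_b)\|_\infty\le B\big(2L_\Gamma+L_X\|u_a-u_b\|\big)\le\tfrac12(\varepsilon_a+\varepsilon_b).$$
The numerator and denominator of the softmax thus each change by a factor of at most $e^{(\varepsilon_a+\varepsilon_b)/2}$. So both $P_a/P_b$ and $P_b/P_a$ are at most $e^{\varepsilon_a+\varepsilon_b}$. Now apply the elementary inequality
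$$se^{-\varepsilon}\ge s-\min(1,\varepsilon)\qquad(0\le s\le1,\ \varepsilon\ge0)\tag{7}$$
with $\varepsilon=\varepsilon_b$, first to $s=P_b$ and then to $s=e^{-\varepsilon_a}P_a$. This gives
$$P_b-\tau_b\le e^{\varepsilon_a}P_a,\qquad e^{-\varepsilon_a}P_a\le P_b+\tau_b .$$
Averaging over $b\in S_z$ and using (6) proves (4). ∎

### A.2 Theorem 3.4

We use Hoeffding's inequality (Hoeffding, 1963, Theorem 2). A sum of independent variables with ranges of lengths $\ell_j$ exceeds its mean by $h>0$ or more with probability at most $\exp(-2h^2/\sum_j\ell_j^2)$. The same bound holds below the mean.

*Proof.* Let $t$ be the first term of (5). We may assume $t\le1$, since otherwise (5) is trivial. Put
$$\eta=t+\Delta+2B(L_\Gamma+L_X\nu).$$

Fix a class $k$ and a position $m$. Let $z$ be the $m$-th name of $x$, let $n=|S_z|$, and let $\pi=p^*_k(x)$. Condition on all the names in the sample. Each $b\in S_z$ then satisfies
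$$|\mathbb EY_b-\pi|\le\Delta,\qquad \mathbb E\tau_b\le2B(L_\Gamma+L_X\nu).$$

The inputs contribute independently to $\sum_{b\in S_z}(Y_b\pm\tau_b)$. An input with $n_j\le r$ occurrences of $z$ contributes a term whose range has length at most $2n_j$, and $\sum_j(2n_j)^2\le4rn$. By Hoeffding's inequality, each of the bounds
$$\langle Y-\tau\rangle_z\ge\pi-\eta,\qquad \langle Y+\tau\rangle_z\le\pi+\eta\tag{8}$$
fails with conditional probability at most $e^{-sn}$, where $s=t^2/(2r)\le1$.

Given only the names of $x$, the count $n$ stochastically dominates $1+\mathrm{Bin}(N-1,\rho)$, and hence $\mathrm{Bin}(N,\rho)$. Each bound in (8) therefore fails with probability at most
$$\big(1-\rho(1-e^{-s})\big)^N\le e^{-N\rho s/2}=\frac{\delta}{4KM}.$$
So (8) holds for all $k$ and $m$ with probability at least $1-\delta/2$.

On this event, insert (8) into (4) and take the geometric mean over the patches of $x$. Writing $\bar\varepsilon$ for the average of their $\varepsilon_a$, we get
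$$e^{-\bar\varepsilon}\max(\pi-\eta,0)\le f^*_k(x)\le e^{\bar\varepsilon}(\pi+\eta).$$
Applying (7) to $\max(\pi-\eta,0)$ and to $f_k^*(x)$ gives $|f^*_k(x)-\pi|\le\eta+\bar\varepsilon$ for every $k$.

Finally, $\frac1M\sum_m\|u_m-\mu_{z_m}\|$ has second moment at most $\nu^2$, by convexity. By Markov's inequality, $\bar\varepsilon\le2B(L_\Gamma+L_X\nu\sqrt{2/\delta})$ with probability at least $1-\delta/2$. Since $2+2\sqrt{2/\delta}\le5/\sqrt\delta$, the bound (5) follows. ∎

### A.3 Proposition 4.1

*Proof.* The inequality of arithmetic and geometric means gives $c(x)\le1$, with equality only if $q_{z_1}=\dots=q_{z_M}$. In the exact model, therefore, $p^*(x)=q_z$ for every name $z$ in $x$, and $\Delta=0$.

In general, for every name $z$ in $x$,
$$D_{\rm KL}\big(q_z\,\|\,p^*(x)\big)=\frac1M\sum_mD_{\rm KL}(q_z\|q_{z_m})+\log c(x)\le\kappa .$$
Pinsker's inequality bounds total variation by $\sqrt{D_{\rm KL}/2}$, so $\|p^*(x)-q_z\|_\infty\le\sqrt{\kappa/2}$. Apply this to two inputs that share $z$ and add. ∎

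### A.4 Corollary 4.2

*Proof.* For distinct names, $\rho=1/R$. For independent names, $\rho=1-(1-1/|\mathcal Z|)^M\ge1-e^{-1/R}\ge1/(2R)$. In both cases, the condition on $N$ makes the first term of (5) at most $2R^{-\alpha}$. The second term is at most $R^{-\alpha}$, by hypothesis or by Proposition 4.1. ∎

### A.5 Propositions 4.3 and 4.4

In both examples, a regular network assigns one freely chosen logit vector to all training patches with a given name. A minimizer thus exists whenever every name has been seen with both labels. By (6), it predicts the label frequencies of each name.

*Proof of Proposition 4.3.* Put $\lambda=N/R$. The probability that some block misses some label is at most
$$2R\big(1-\tfrac1{2R}\big)^N\le2Re^{-\lambda/2}\to0.$$
Outside this event, $f_1^*(x)$ equals the frequency $F$ of label 1 among the $n$ inputs that have the same block as $x$. Here $n\sim1+\mathrm{Bin}(N-1,1/R)$, so $n/\lambda\to1$ in probability.

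The labels are fair coins independent of the blocks. By the central limit theorem, $2\sqrt\lambda\,(F-\frac12)$ converges in law to a standard normal variable $G$. Therefore
$$\Pr\Big(|F-\tfrac12|\ge\tfrac1{4\sqrt\lambda}\Big)\to\Pr\big(|G|\ge\tfrac12\big)>0.6 .\qquad∎$$

*Proof of Proposition 4.4.* Almost surely, every name is eventually seen with both labels. An input with one name from each half has $p^*=(\frac12,\frac12)$. An input with both names in one half has the label distribution of that half.

Given the name of either patch, the other name lies in the same half with probability $\theta$. By the strong law of large numbers, the frequency of label 1 for each name in the first half tends to
$$\tfrac34\theta+\tfrac12(1-\theta)=\tfrac34-\tfrac{1-\theta}4 .$$
If both names of $x$ lie in that half, then $f_1^*(x)$ has the same limit by (3), while $p_1^*(x)=\frac34$. Likewise $f_2^*(x)\to\frac14+\frac{1-\theta}4$, while $p_2^*(x)=\frac14$. The other half is symmetric, and the two cases together have probability $\theta$. ∎

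## Appendix B. Limitations

We do not prove (2) for all parameter values, because it is false. We prove (5), and we prove (2) under the conditions of Corollary 4.2.

Like the original theorem, ours concerns minimizers when they exist, and it says nothing about finding them. For a restricted architecture, the proof applies to any regular network whose risk cannot be lowered by shifting the logits of a single name. That is the only use we make of optimality and of the condition $d\ge K$.
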